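# The Statistical and Computational Complexity of Learning Substitution Matrices and Gap Penalties from Labeled Sequence Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Substitution matrices and gap penalties can be fitted so that the alignment score separates positive from negative pairs of sequences. The existing procedure is only guaranteed to approach stationary points, and its dataset requirements have been studied by simulation. We show that one exponent governs both the data and the time that this task requires. Consider a fixed scoring model with $d$ parameters and global alignment of sequences of length at most $n$, and let $\beta=(d-1)(d-2)/d$. We prove that the VC dimension of the classifiers is $\beta\log_2 n+O(\log\log n)$. We give an algorithm that maximizes the likelihood globally and whose dependence on $n$ is $n^{\beta+2+o(1)}$. Under the randomized Strong Exponential Time Hypothesis, time $n^{\beta-\varepsilon}$ does not suffice even to decide whether some reasonable scoring scheme ranks one given pair above another. Unconditionally, every statistical query learner needs $n^{\beta-o(1)}$ queries, whatever classifier it outputs. For full matrices with affine gaps, $\beta\approx15.1$ for DNA and $\beta\approx399.0$ for proteins. The lower bounds also hold for local alignment and in every neighborhood of BLOSUM62.

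**2012 ACM Subject Classification** Applied computing → Molecular sequence analysis; Theory of computation → Sample complexity and generalization bounds

**Keywords and phrases** Sequence alignment, Substitution matrix, VC dimension, Fine-grained complexity

## 1 Introduction

An alignment score is often computed in order to make a binary decision, such as whether two proteins are homologous or whether a microRNA binds a transcript. Ciach, Zacharopoulou, Startek, Miasojedow and Alexiou [10] proposed to fit the scoring parameters $\theta$ directly to such decisions. Given unaligned pairs $(A_i,B_i)$ with labels $y_i\in\{0,1\}$, their model DiscrimAlign sets

$$\mathbb P(Y_i=1)=\left(1+e^{-\alpha-S_\theta(A_i,B_i)}\right)^{-1},\tag{1}$$

where $S_\theta$ is the optimal alignment score and $\alpha$ is an intercept.

Their aim was an estimation procedure with guarantees of convergence and optimality. They showed that limit points of a bounded subgradient trajectory are Clarke-stationary, and they estimated dataset requirements in simulations with the alignments held fixed. Fixing the alignments turns Equation (1) into ordinary logistic regression. The cost of letting them vary, in data and in computation, was left undetermined.

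**Our contribution.** We quantify both costs for each fixed alphabet and scoring model. With $d$ parameters, sequences of length at most $n$, and

$$\beta=\frac{(d-1)(d-2)}{d},$$

we prove the following for global alignment.

- The VC dimension is $\beta\log_2n+O(\log\log n)$ (Theorem 8).
- For $N$ pairs, a global optimum can be found in time $n^{\beta+2}N^{\beta+1}$, up to logarithmic factors (Theorem 7).
- For $d\ge4$, the exponent of $n$ cannot be brought below $\beta$ unless the randomized Strong Exponential Time Hypothesis fails. On the range of biologically reasonable parameters, two training pairs are enough for this (Theorem 9).
- Learning from statistical queries takes $n^{\beta+o(1)}$ queries, even if the learner may output an arbitrary classifier (Theorem 10).

For local and glocal alignment, the lower bounds are the same, and $\beta$ increases by less than one in the upper bounds.

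The lower bounds combine two constructions. The first compiles an expression in the parameters into a sequence whose score against a fixed reference evaluates that expression exactly. It uses no auxiliary letters and no extreme weights. The second stores $(\beta-o(1))\log_2 n$ bits in a scoring scheme so that each bit can be read by one alignment. No parameter is set aside for either construction, which is why the constant $\beta$ is attained.

## 2 Related work

Parametric alignment studies the regions of the parameter space on which the optimal alignment of one pair is constant. Their number is $O(n^\beta)$ [16, 14, 22], and for $d=3$ this order is attained by binary sequences [25]. The regions can be computed by repeated calls to an aligner [11], and output-sensitive enumeration has been used to tune parameters [6]. Elizalde and Woods [12] counted the regions induced by all inputs together, using Minkowski sums and hyperplanes with integer normals drawn from small boxes. We use both of these ideas. A large number of regions does not by itself bound the VC dimension from below, nor the time needed to answer a yes/no question.

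The closest statistical result is due to Balcan et al. [5], who tune the agreement with reference alignments. They bound the pseudo-dimension by $O(dn\log n+d\log d)$ in general, and obtain $\Theta(\log n)$ for three penalties and a suitably chosen alphabet. Equation (1) is also a multiple-instance model, in which a pair is a bag of candidate alignments. The general bound for such models [23] gives VC dimension $O(d^2\log n)$. We remove a factor of $d$ and identify the leading constant for every alphabet.

When reference alignments are given, the parameters can be fitted by linear programming [21]. With labels alone, the problem becomes convex once the alignments of the positive pairs are fixed, as in latent support vector machines [13]. Our algorithm uses this observation.

Quadratic conditional lower bounds are known for computing a single alignment score [4, 9]. Those reductions introduced gadgets that add and select scores, and edit distance can also simulate branching programs [1]. We follow this approach, but our gadgets must be exact for a whole cone of parameters at once, since the hardness comes from the search over parameters. Their separators are a variant of synchronization strings [17].

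## 3 Methods

### 3.1 Scoring models and regular parameters

Let $\Sigma$ be an alphabet with at least two letters, two of which we call $0$ and $1$. An *alignment* is an order-preserving partial matching between the positions of two sequences. A *gap* is a maximal run of unpaired letters in one sequence. Pairing $a$ with $b$ earns $M_{ab}$, and a gap of length $j$ costs $g_o+jg_e$. Global alignment charges all gaps. Local alignment exempts the gaps at the ends of the sequences, and glocal alignment exempts a prescribed subset of these.

A *scoring model* partitions the entries of $M$ into classes of equal entries, with no class containing both diagonal and off-diagonal entries. It also specifies whether gaps are affine or linear ($g_o=0$). This covers the simple, symmetric and asymmetric models of [10]. Let $d\ge3$ be the number of parameters, not counting $\alpha$. Let $\Theta$ be the set of all $\theta=(M,g_o,g_e)$ in the model with $g_o,g_e\ge0$. Unless stated otherwise, constants may depend on the model.

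Put $D=d-1$, so that $\beta=D(D-1)/(D+1)$. The *reduced weights* $w\in\mathbb R^D$ consist of $w_{ab}=M_{ab}+2g_e$, one for each class, and of $w_o=-g_o$ in the affine case. For global alignment,

$$S_\theta(A,B)=s(A,B)-g_e(|A|+|B|),\qquad s(A,B)=\max_x\langle w,x\rangle,\tag{2}$$

where $x\in\mathbb Z^D$ counts the pairs in each class and, in the affine case, the gaps of an alignment. We call $s$ the *reduced score*.

▶ **Definition 1.** *Let $0<\kappa\le1$. A scheme $\theta\in\Theta$ is $\kappa$-regular if, after multiplication by a positive constant, it satisfies*

$$g_o\le1,\qquad |M_{ab}|+2g_e\le1,\qquad M_{aa}\ge\kappa\qquad\text{for all }a,b,$$

$$-2(g_o+g_e)\le M_{ab}\le\min(M_{aa},M_{bb})-\kappa\qquad\text{for }a\ne b.$$

*We denote the cone of such schemes by $\Theta_\kappa$.*

Thus each letter prefers itself, and a mismatch is no worse than two gaps of length one. BLOSUM62 with $g_o=11$ and $g_e=1$ is $\frac1{13}$-regular. The scheme learned from microRNA data in [10] is regular as well.

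For a word $u$, let $\sigma(u)$ be the sum of $w_{aa}$ over its letters $a$.

▶ **Lemma 2.** *Let $\theta\in\Theta_\kappa$. For all words $u,v,x,y$:*

*(a) $s(u,v)\le\min(\sigma(u),\sigma(v))$, and $g_o$ can be subtracted from this bound if $|u|\ne|v|$;*

*(b) $s(xuy,xvy)=\sigma(x)+s(u,v)+\sigma(y)$.*

Proofs omitted from the main text are in the Appendix.

### 3.2 Evaluating expressions with alignment scores

We use two operations, the sum and the sum without its smallest term:

$$\operatorname{drop}(f_1,\dots,f_q)=\sum_i f_i-\min_i f_i=\max_i\sum_{j\ne i}f_j\qquad(q\ge2).$$

For $q=2$, the second operation is the maximum.

▶ **Lemma 3.** *Let $k=\lceil640/\kappa\rceil$. There is a constant $C$ such that, for every $m\ge1$, there are binary words $P_1,\dots,P_d$ of a common length $L\le Cm$ with the following properties. They hold for all $\theta\in\Theta_\kappa$ and all words $u_i,v_j,v$ of length at most $m$.*

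*(a) For any $\tau_1,\dots,\tau_q\in\{1,\dots,d\}$,*

$$s(P_{\tau_1}u_1\cdots P_{\tau_q}u_q,\ P_{\tau_1}v_{\tau_1}\cdots P_{\tau_q}v_{\tau_q})=\sum_i\big(\sigma(P_{\tau_i})+s(u_i,v_{\tau_i})\big).$$

*(b) Put $P=P_1$, $X=Pv$, $A=X^kPu_1X^kPu_2\cdots X^kPu_qX^k$ and $B=X^{(q+1)k+q-1}$. Then*

$$s(A,B)=\operatorname{drop}\big(s(u_1,v),\dots,s(u_q,v)\big)+\sigma(B)-(q-1)\sigma(v)-g_o.$$

We call the words $P_j$ *markers*. They are chosen so that aligning them out of register is expensive. In part (b), $A$ has one more marker than $B$, and the best use of the resulting gap is to discard the worst $u_i$. It will be essential that the lengths grow only linearly in $q$.

▶ **Definition 4.** *Expressions are built recursively. A leaf is a linear form $\langle w,z\rangle$ with $z\in\mathbb Z^D$. One may take the sum of any two expressions, and the sum or drop of any number of expressions of the same shape. The shape of an expression is its tree of operations, without the vectors at the leaves.*

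Zero is an expression of every shape. Any two expressions $f,f'$ can therefore be given a common shape by writing them as $f+0$ and $0+f'$.

▶ **Theorem 5.** *For every $\kappa$ there is a constant $C$ with the following property. Fix a shape of depth $h$ with $\Lambda$ leaves, and an integer $R\ge1$. There are a sequence $B$ and a linear function $t(\theta)$ such that every expression $f$ of this shape, with leaf vectors in $[-R,R]^D$, has a sequence $A_f$ satisfying*

$$S_\theta(A_f,B)=f(w)+t(\theta)\qquad\text{for all }\theta\in\Theta_\kappa.$$

*This holds for global, glocal and local alignment, and $|A_f|,|B|\le C^{h+2}R\Lambda$. For bounded $h$, the sequences can be constructed in time nearly linear in this bound, with success probability at least $0.99$.*

The proof applies Lemma 3 at every node. The reference $B$ and the offset $t$ do not depend on $f$, so a single intercept can absorb the offset in all examples.

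### 3.3 Storing bits in a scoring scheme

From now on, fix $\kappa$ and a set $\Omega\subseteq\Theta_\kappa$ whose reduced weights contain a nonempty open subset of $\mathbb R^D$. For example, in the symmetric or asymmetric amino acid model with affine gaps, $\Omega$ can be an arbitrarily small neighborhood of BLOSUM62. Constants in the lower bounds may depend on $\kappa$ and $\Omega$.

A *literal* is a Boolean variable or its negation.

▶ **Lemma 6.** *For large $R$ there are an integer $K=D(D-1)\log_2R-O(\log\log R)$, a list $Z$ of $O(R^D)$ integer vectors in $[-R,R]^D$, and sublists $Z_\lambda$ of equal length, one for each literal $\lambda$ on $K$ variables, with the following property. Put*

$$\delta_\lambda(w)=\min_{z\in Z_\lambda}|\langle w,z\rangle|.$$

*For every assignment $\xi\in\{0,1\}^K$ there is $\theta_\xi\in\Omega$ at which $\delta_\lambda=0$ exactly for the literals true under $\xi$. The lists can be sampled in time $R^{D+o(1)}$, with success probability at least $0.9$.*

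The idea is to encode an assignment by an intersection of $D-1$ hyperplanes, each chosen from nearly $R^D$ candidates.

To read the bits, let $H(w)=\lceil DR/\kappa\rceil w_{00}$. On $\Theta_\kappa$, we have $|\langle w,z\rangle|\le H(w)$ for every $z\in Z$. Consider

$$F_\lambda(w)=\operatorname*{drop}_{z\in Z}\Big(|\langle w,z\rangle|+H(w)\mathbf 1[z\notin Z_\lambda]\Big),$$

where membership refers to positions in the list. The smallest term is $\delta_\lambda(w)$, so on $\Theta_\kappa$

$$F_\lambda=G-\delta_\lambda,\tag{3}$$

with $G$ independent of $\lambda$. Every term is a maximum of two linear forms. The $F_\lambda$ are thus expressions of a common shape, with depth two, $O(R^D)$ leaves and coefficients $O(R)$.

Theorem 5 realizes them by sequences of length $n=O(R^{D+1})$. The number of stored bits is about $D(D-1)\log_2R$, and the ratio of these two exponents is $\beta$.

### 3.4 Fitting the model globally

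A dataset is *separable* over a set of schemes if, for some $\theta$ in this set and some threshold $c$, the pairs with $S_\theta>c$ are exactly the positive ones. If the set is a cone, the supremum of the likelihood is $1$ for a separable dataset [10, Proposition 7]. Otherwise it is at most $1/2$.

A *flag* of a polytope is a maximal chain of faces. Bárány and Larman [7], extending Andrews [2], proved that a full-dimensional lattice polytope in $\mathbb R^D$ of volume $V$ has $O(V^{(D-1)/(D+1)})$ flags. Consequently,

$$\text{a lattice polytope in }[0,T]^D\text{ has }O(T^\beta)\text{ flags and vertices.}\tag{4}$$

For a polytope of lower dimension, first project it injectively onto a coordinate subspace of that dimension.

▶ **Theorem 7.** *Fix a rational polyhedral cone $\Gamma\subseteq\Theta$, such as $\Theta$ itself. Given $N$ labeled pairs of length at most $n$, and numbers $\rho\ge2$ and $0<\varepsilon<1$, one can decide separability over $\Gamma$ and maximize the log-likelihood within $\varepsilon$ over $\theta\in\Gamma$, $\|(\alpha,\theta)\|_\infty\le\rho$. For global alignment, this takes time*

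$$n^{\beta+2}N^{\beta+1}\log^{O(1)}(nN\rho/\varepsilon).$$

*For local and glocal alignment, the same holds with $\beta$ replaced by $\beta'=d(d-1)/(d+1)<\beta+1$.*

The algorithm lists the vertices of the Minkowski sum of the alignment polytopes of the positive pairs, and solves one convex problem for each vertex.

## 4 Results

**Table 1** The exponent $\beta$ for common scoring models with affine gaps.

| Scoring model | $d$ | $\beta$ |
|---|---|---|
| Match/mismatch | 4 | 1.50 |
| DNA, symmetric matrix | 12 | 9.17 |
| DNA, asymmetric matrix | 18 | 15.11 |
| Amino acids, symmetric matrix | 212 | 209.01 |
| Amino acids, asymmetric matrix | 402 | 399.00 |

### 4.1 Dataset requirements

Let $\mathrm{VC}(n)$ be the largest number of pairs of length at most $n$ on which the classifiers $\mathbf 1[\alpha+S_\theta>0]$ realize all labelings.

▶ **Theorem 8.** *For every scoring model and global alignment,*

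$$\mathrm{VC}(n)=\beta\log_2n+O(\log\log n).$$

*The lower bound holds even when $\theta$ is restricted to $\Omega$. For local and glocal alignment, the same lower bound holds, and the upper bound holds with $\beta'$. In all cases $\mathrm{VC}(n)\le C_0d\log n$ for $n\ge2$, where $C_0$ is an absolute constant.*

**Proof.** Take $N\ge d+1$ pairs. For each pair, form the convex hull of the feature counts of its alignments, and let $Q$ be the Minkowski sum of these polytopes. Every $\theta$ is maximized at some vertex $x_1+\dots+x_N$ of $Q$, and then each $x_i$ is optimal for its own pair. For a given vertex, the labels are those of a halfspace on the fixed points $x_i\in\mathbb R^d$. By Sauer's lemma [3], the number of labelings is at most

$$|\operatorname{vert}Q|\cdot\big(eN/(d+1)\big)^{d+1}.\tag{5}$$

For global alignment, Equation (2) identifies $Q$ with a lattice polytope in $[0,2nN]^D$. By (4), realizing all labelings requires $2^N=O((nN)^\beta N^{d+1})$, which gives the upper bound. For the other types of alignment, apply (4) in dimension $d$.

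For the uniform bound, note that the vertices of $Q$ have nonnegative integer coordinates with sum at most $4nN$. With $x=N/(d+1)$, there are at most $(e(4nx+1))^{d+1}$ of them. Hence $2^x\le e^2x(4nx+1)$, so $x=O(\log n)$.

For the lower bound, apply Theorem 5 to $F_\lambda$ for the $K$ unnegated literals, with $R$ a small multiple of $n^{1/(D+1)}$. At $\theta_\xi$, choose $\alpha=\eta-G-t$, where $\eta>0$ is smaller than every nonzero $\delta_\lambda$. By (3), $\alpha+S_\theta=\eta-\delta_\lambda$, so the $K$ pairs receive the labels $\xi$. Finally, $K=\beta\log_2n-O(\log\log n)$. ◀

By standard results [3], in the worst case over distributions, $\Theta(\varepsilon^{-2}d\log n)$ examples are necessary and sufficient for large $n$ to come within $\varepsilon$ of the best classification error with constant confidence. With fixed alignments, the VC dimension is at most $d+1$. Letting them vary therefore costs a factor of order $\log n$.

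### 4.2 Time requirements

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [18]. It states that for each $\varepsilon>0$ there is $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas on $K$ variables in time $O(2^{(1-\varepsilon)K})$.

▶ **Theorem 9.** *Assume SETH. Fix a scoring model with $d\ge4$, any of the three types of alignment, and $\varepsilon>0$. Neither of the following problems has a bounded-error algorithm running in time $O(n^{\beta-\varepsilon})$ on sequences of length at most $n$.*

*(a) Given $A^+,A^-,B$, distinguish the case that $S_\theta(A^+,B)>S_\theta(A^-,B)$ for some $\theta\in\Omega$ from the case that $S_\theta(A^+,B)\le S_\theta(A^-,B)$ for all $\theta\in\Theta_\kappa$.*

*(b) Given at most $2d+2$ labeled pairs, decide whether they are separable over $\Theta$.*

In part (a), label $(A^+,B)$ positive and $(A^-,B)$ negative. The supremum of the likelihood over $\Theta_\kappa$ is $1$ in the first case. In the second it is $1/4$, the likelihood of two fair coin tosses. Thus even telling a perfect fit from no fit at all is hard. Part (b) removes every restriction on the matrix.

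**Proof of part (a).** Let $\varphi$ be a $k$-CNF formula on $K$ variables with clauses $\mathcal C_1,\dots,\mathcal C_q$, where $2\le q=O(K^k)$. Take the smallest $R$ for which Lemma 6 supplies at least $K$ variables, and ignore any extra ones.

Let $T=\sum_\lambda F_\lambda$, summed over all $2K$ literals. Let $T_\lambda$ be the same sum with the term $F_{\neg\lambda}$ replaced by a second copy of $F_\lambda$. By (3), $T_\lambda=T+\delta_{\neg\lambda}-\delta_\lambda$. Define

$$c_i=\max_{\lambda\in\mathcal C_i}T_\lambda,\qquad f^+=\sum_ic_i,\qquad f^-=\operatorname{drop}(c_1,\dots,c_q)+T.$$

By repeating literals, we can write all $c_i$ as complete binary trees of maxima of the same depth. On $\Theta_\kappa$,

$$f^+-f^-=\min_i\max_{\lambda\in\mathcal C_i}(\delta_{\neg\lambda}-\delta_\lambda).\tag{6}$$

If $\xi$ satisfies $\varphi$, then (6) is positive at $\theta_\xi$. Conversely, suppose that (6) is positive somewhere in $\Theta_\kappa$. The set of literals with $\delta_\lambda<\delta_{\neg\lambda}$ contains no complementary pair and meets every clause, so $\varphi$ is satisfiable.

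Give $f^+$ and $f^-$ a common shape and apply Theorem 5. The depth depends only on $k$, so the sequences have length

$$n=R^{D+1}K^{O(1)}=2^{K/\beta}K^{O(1)}.$$

They are produced in time $n^{1+o(1)}$ and are correct with probability at least $0.89$. An algorithm as in the statement, with its error reduced by repetition, would decide $\varphi$ in time $2^{(\gamma+o(1))K}$, where $\gamma=\max(1,\beta-\varepsilon)/\beta$. Since $\beta>1$, we have $\gamma<1$. This constant does not depend on $k$, contradicting SETH. ◀

For part (b), we add a bounded number of periodic sequences that force every separating scheme to be regular. The details are in the Appendix.

### 4.3 Learning with arbitrary classifiers

One might hope to avoid Theorem 9 by fitting a different model, such as a neural network. A *statistical query* learner [20] accesses the labels only by requesting expectations of functions $\psi(A,B,y)\in[-1,1]$, which it receives with error at most $\tau$. This includes methods that use bounded gradients averaged over the data distribution and tolerate such errors.

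▶ **Theorem 10.** *For every scoring model and type of alignment, there are a distribution on pairs of length at most $n$ and $n^\beta/\log^{O(1)}n$ classifiers with $\theta\in\Omega$ whose $\pm1$ labels are pairwise orthogonal under this distribution. Any statistical query learner that, for each of these targets, reaches accuracy $1/2+\tau$ with probability at least $2/3$ needs at least $\tau^2n^\beta/\log^{O(1)}n-1$ queries.*

The proof makes alignments evaluate parities of the stored bits. It uses no complexity assumption, and the learner may know the distribution of the pairs.

For global alignment and fixed $\tau$, the exponent is exact. By Theorem 8, with high probability any two classifiers that agree on a random unlabeled sample of size $O(\log n)$ differ with probability at most $\tau$. By (5), this sample has $n^\beta\log^{O(1)}n$ labelings. Querying the accuracy of one classifier per labeling finds one within $3\tau$ of the best.

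### 4.4 The set of maximizers

Ciach et al. [10] asked about the geometry of the set of maximum likelihood estimates. Theorem 5 shows that four examples already allow an arbitrary union of rational cones.

▶ **Proposition 11.** *Let $Y\subseteq\mathbb R^D$ be a nonempty finite union of closed rational polyhedral cones. There is a dataset of four examples such that $\theta\in\Theta_\kappa$ is part of a global maximizer $(\alpha,\theta)$ of the likelihood if and only if $w\in Y$.*

**Proof.** Write the $i$-th cone as the zero set of $g_i=\max(0,\langle w,z_{i1}\rangle,\langle w,z_{i2}\rangle,\dots)$. Using repetitions, we may assume that there are at least two $g_i$ and that they have a common shape. Realize $\sum_ig_i$ and $\operatorname{drop}_i g_i$ with a common offset. The two scores differ by $\min_i g_i$, which vanishes exactly on $Y$.

Include each pair once with each label. The likelihood is at most $1/16$, with equality exactly when both scores equal $-\alpha$. This bound is attained at $\alpha=0,\theta=0$, so it is the global maximum. ◀

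## 5 Discussion

Hiding the alignments has a small statistical cost and a large computational one. The number of examples stays linear in the number of parameters and grows logarithmically with sequence length. The time needed for a global optimum is polynomial for each alphabet, but under SETH the best possible degree for global alignment and $d\ge4$ lies between $d-3+2/d$ and $d-1+2/d$. For a full DNA matrix it already exceeds 15. A practical guarantee of global optimality, for the subgradient method or any other, must therefore make assumptions about the data. Restricting the parameters to a small fixed neighborhood of a standard matrix does not help.

These are asymptotic worst-case results, and the constants are large. The hard sequences are highly repetitive, and their classes are separated by small margins. The results are thus compatible with the good behavior of DiscrimAlign in experiments. It would be useful to identify properties of biological sequences that explain this behavior.

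Two gaps remain. Our bounds on training time differ by a factor of about $n^2$, the cost of one alignment. For local and glocal alignment, the leading constant of the VC dimension is only located between $\beta$ and $\beta'$.

## A Proofs

In the proofs of Lemma 2, Lemma 3 and Theorem 5, we scale $\theta$ as in Definition 1. Then $\|w\|_\infty\le1$ and $w_{aa}\ge\kappa$. We write $\epsilon$ for the empty word.

**Proof of Lemma 2.** Each pair earns at most the diagonal weight of either of its letters, and diagonal weights are positive. If the lengths differ, there is at least one gap. This proves (a).

For (b), by symmetry and induction it suffices to show that some optimal alignment of $au$ and $av$ pairs the two first letters. If both are unpaired, pairing them increases the score and creates no gap. Suppose that one is paired with a later letter $b$ of the other word. All letters before $b$ in that word are then unpaired. Moving the pair from $b$ to the first letter does not decrease its weight or increase the number of gaps. ◀

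**Proof of Lemma 3.** Let $L$ be a multiple of $800$ such that

$$\mu:=\kappa L/160>10km,$$

and such that $L$ exceeds a sufficiently large constant. We can take $L=O(m)$. Put $\ell=L/20$, so that $m\le\ell/2$.

*Step 1: choice of markers.* Let $W=P_1\cdots P_d$ be a uniformly random binary word of length $dL$. Call $W$ *bad* if two of its intervals of length $\ell$ admit an order-preserving matching of $0.95\ell$ pairs of equal letters in which no position of $W$ is matched to itself.

An increasing partial map without fixed points has no cycles. The equalities required by any one matching therefore form a forest, and hold with probability $2^{-0.95\ell}$. Hence

$$\mathbb P(W\text{ is bad})\le(dL)^2\binom{\ell}{\ell/20}^2 2^{-0.95\ell}\le(dL)^2 2^{-L/60}.\tag{7}$$

Fix a word $W$ that is not bad.

In both parts of the lemma, denote the two sequences by $A$ and $B$. Each consists of markers, and each marker is followed by a *slot* holding at most $m$ letters. Given an alignment, call a letter *defective* unless it is paired with an equal letter. An *anchor* is a pair of marker letters that come from the same position of $W$. The *span* of an interval of $A$ is the shortest interval of $B$ containing the partners of its letters. Disjoint intervals have disjoint spans.

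*Step 2: a marker of $A$ without an anchor and its span together contain at least $L/80$ defective letters.* Suppose that there are fewer. Split the marker into 20 windows of length $\ell$. Call a window *good* if it and its span together contain at most $\ell/40$ defective letters. At least 11 windows are good, and their spans have lengths between $39\ell/40$ and $41\ell/40$.

Say that an interval of $B$ *touches* a slot if it contains a letter of that slot, or letters of both neighboring markers. The span of the whole marker is shorter than $2L$, so it touches at most two slots. A slot is touched by at most two disjoint intervals longer than $m$. Some good window therefore has its span inside a single marker of $B$.

Trim or extend this span to length $\ell$ within that marker. At least $\ell-\ell/40-\ell/40=0.95\ell$ pairs of equal letters remain. Since $W$ is not bad, one of them is an anchor, a contradiction.

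*Step 3: cutting an alignment.* Define the *loss* of an alignment of words $u,v$ as $\sigma(u)+\sigma(v)$ minus twice its reduced score. It equals

$$\sum_{\text{pairs }(a,b)}(w_{aa}+w_{bb}-2w_{ab})+\sum_{\text{unpaired }a}w_{aa}+2g_o\cdot\#\text{gaps}.$$

The loss is thus at least $\kappa$ times the number of defective letters. By Lemma 2(a), it is also at least $|\sigma(u)-\sigma(v)|$. Let $\Delta(u,v)$ be the minimum loss. For words of length at most $m$, the empty alignment gives $\Delta(u,v)\le2m+4\le6m$.

Given an alignment of $A$ and $B$, choose one anchor in each marker of $A$ that has one, except for the first marker. Cut both sequences immediately before each chosen anchor. No pair or gap is split, so scores and losses add over the resulting *pieces*.

Suppose that a piece contains $i\ge1$ slots of $A$ and $j\ge0$ slots of $B$. Its two sides begin at the same position of $W$. They end just before a common position of $W$, or at the ends of the sequences. Their numbers of marker letters therefore differ by $(i-j)L$.

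Call the piece *plain* if $i=j=1$. It then has the form $(xuy,xvy)$, where the slots $u$ and $v$ follow copies of the same marker. By Lemma 2(b), its loss is at least $\Delta(u,v)$.

Every other piece has loss at least $i\mu$. Indeed, if $i\ge2$, it contains $i-1$ whole markers of $A$ without anchors. By Step 2 it has at least $(i-1)L/80\ge iL/160$ defective letters. If $i=1\ne j$, the lengths of its sides differ by at least $L-m\ge L/160$, and that many letters are unpaired.

*Step 4: part (a).* In $B$, each marker determines the content of the following slot. Since $\mu\ge6m$, Step 3 shows that every alignment has loss at least $\sum_i\Delta(u_i,v_{\tau_i})$. Aligning corresponding markers identically and corresponding slots optimally attains this bound.

*Step 5: part (b).* Leave one block $Pu_i$ unpaired and align the remaining blocks in order. Maximizing over $i$ shows that $s(A,B)$ is at least the claimed value. Put $E=\sum_i\Delta(u_i,v)$. These alignments have loss at most $E+\sigma(P)+3m$.

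Now cut an optimal alignment, and let $I$ be the number of slots of $A$ in pieces that are not plain. The plain pieces have total loss at least $E-6mI$. The other pieces therefore have total loss at most

$$\sigma(P)+3m+6mI.\tag{8}$$

Their loss is also at least $\mu I$. Since $\mu\ge12m$ and $\sigma(P)+3m\le2L$, we obtain $I\le4L/\mu\le k$.

The sequence $A$ has one more slot than $B$, so some piece has $i>j$. Comparing $\sigma$ on its two sides shows that its loss is at least

$$(i-j)\sigma(P)-jm\ge\sigma(P)-km.$$

By (8), all further pieces that are not plain have total loss at most $3m+7km<\mu$. Hence there are none.

The one exceptional piece has $i=j+1\le k$, so it contains at most one of the slots $u_1,\dots,u_q$. Its sides have different lengths, because $L>km$. By Lemma 2(a), its score is at most $\sigma$ of its side in $B$, minus $g_o$. A plain piece with slot $u$ in $A$ scores at most $\sigma$ of its side in $B$, minus the nonnegative quantity $\sigma(v)-s(u,v)$. Summing over the pieces gives

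$$s(A,B)\le\sigma(B)-g_o-\min_i\sum_{j\ne i}\big(\sigma(v)-s(u_j,v)\big),$$

which is the claimed value. ◀

**Proof of Theorem 5.** We first construct pairs whose reduced score is $f$ plus a linear offset. The second sequence, the offset and the bound on the lengths will depend only on the shape and on $R$.

*Leaves.* Regularity gives $s(a,b)=w_{ab}$ and $s(\epsilon,b)=s(0,\epsilon)=-g_o$. We realize $\langle w,z\rangle$ using Lemma 3(a) with $m=1$. For each class $\nu$, choose a representative $(a,b)$. Use $2R$ slots containing $b$ in the second sequence. In the first sequence, let $R+z_\nu$ of the corresponding slots contain $a$, and leave the rest empty.

In the affine case, add $2DR$ slots that are empty in the second sequence. In the first sequence, let $DR+z_o+\sum_\nu z_\nu$ of them contain $0$, and leave the rest empty. The coefficient of $w_o$ in the sum of the slot scores is

$$\sum_\nu(R-z_\nu)+DR+z_o+\sum_\nu z_\nu=z_o+(2D-1)R.$$

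In both cases, the reduced score is $\langle w,z\rangle$ plus a linear function independent of $z$. The lengths are $O(R)$.

*Internal nodes.* Apply Lemma 3(a) at a sum and Lemma 3(b) at a drop. Children of the same shape share their second sequence and their offset. Adding a common offset to all $q$ arguments of a drop adds $q-1$ copies of it to the result, so the induction hypothesis is preserved. A node with $q$ children of length at most $m$ has length $O(qm)$. At the root we obtain a pair $(A',B')$ with lengths at most $m=C^{h+1}R\Lambda$.

*Equal lengths.* Choose markers for slots of length at most $m+1$, and put

$$A_f=P_1A'P_2\,0^{m+1-|A'|}P_3,\qquad B=P_1B'P_2P_3.$$

By Lemma 3(a), this adds $\sigma(P_1P_2P_3)-g_o$ to the reduced score. The length of $A_f$ is now independent of $f$, so Equation (2) proves the claim for global alignment.

*Local and glocal alignment.* Define $\sigma_M$ like $\sigma$, with $M_{aa}$ in place of $w_{aa}$. For any alignment, $\sigma_M(A_f)+\sigma_M(B)$ minus twice its local score is at least $\kappa$ times the number of defective letters. For the alignment that pairs only the markers, this quantity is at most $4m+8<\kappa L/80$.

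By Step 2 above, an optimal local alignment has anchors in both $P_1$ and $P_3$. These markers form a common prefix and a common suffix of the sequences. Replacing everything outside the two anchors by identical pairs does not decrease the score, and leaves no gaps at the ends. The local and global scores are therefore equal, and the glocal score lies between them.

Only the markers are chosen at random. For bounded $h$, there are boundedly many distinct subshapes. By (7), taking $L$ above a sufficiently large constant makes all choices valid with probability at least $0.99$. ◀

**Proof of Lemma 6.** We use Katznelson's theorem [19]: for $D\ge2$, the number of singular $D\times D$ integer matrices with entries in $[-R,R]$ is $O(R^{D^2-D}\log R)$.

Choose a rational point in the interior of the set of reduced weights of $\Omega$, and a rational basis of its orthogonal complement inside $(-1,1)^D$. Surround the basis vectors by small rational cubes $Q_1,\dots,Q_{D-1}\subset[-1,1]^D$. By continuity, we can choose the cubes so that any tuple of vectors, one from each, is linearly independent and orthogonal to the reduced weights of some $\theta\in\Omega$.

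A *random tuple* consists of independent uniform points of the sets $RQ_j\cap\mathbb Z^D$. For a vector $z$, let $p(z)$ be the probability that $z$ lies in the linear span of a random tuple. If $z$ is uniform in one of these sets, then $z$ and an independent tuple form a matrix that is uniform among at least a constant times $R^{D^2}$ matrices. Hence, for a constant $C\ge1$,

$$\mathbb E\,p(z)\le CR^{-D}\log R.$$

Put $r=\lceil D^2\log_2R\rceil+5$, and let $b$ be the largest integer with

$$(D-1)2^b r\cdot CR^{-D}\log R\le1/40.$$

Then $2^b\le R^D$ and $b=D\log_2R-O(\log\log R)$. Let $Z$ consist of independent uniform vectors $z_{j,\gamma,i}\in RQ_j\cap\mathbb Z^D$, for $1\le j\le D-1$, $\gamma\in\{0,1\}^b$ and $1\le i\le r$. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_{z\in Z}p(z)\le1/2\Big\}$$

has probability at least $0.95$.

Set $K=(D-1)b$, and split an assignment $\xi$ into groups $\xi_1,\dots,\xi_{D-1}$ of $b$ bits. Call $z_{j,\gamma,i}$ *wrong* for $\xi$ if $\gamma\ne\xi_j$. Say that $\xi$ *fails* if, for every $i$, the linear span of the tuple $(z_{j,\xi_j,i})_j$ contains a wrong vector.

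Condition on the wrong vectors. The $r$ tuples remain independent random tuples. If the sum of $p$ over the wrong vectors is at most $1/2$, as it is on $\mathcal E$, each tuple spans a wrong vector with probability at most $1/2$. Thus

$$\mathbb P(\mathcal E\text{ and }\xi\text{ fails})\le2^{-r}.$$

Since $2^{K-r}\le1/32$, with probability at least $0.9$ no assignment fails.

For a literal $\lambda$ concerning group $j$, let $Z_\lambda$ consist of all $z_{j,\gamma,i}$ such that $\gamma$ makes $\lambda$ true. Each such sublist has length $2^{b-1}r$. Given $\xi$, take one of its tuples that spans no wrong vector, and choose $\theta_\xi\in\Omega$ with reduced weights $w$ orthogonal to it. The tuple spans $w^\perp$. If $\lambda$ is true, then $Z_\lambda$ contains a member of the tuple, so $\delta_\lambda=0$. If $\lambda$ is false, then $Z_\lambda$ contains only wrong vectors, so $\delta_\lambda>0$. ◀

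**Proof of Theorem 7.** We treat global alignment. For the other types, use all $d$ feature counts in place of the reduced ones.

Let $Q\subseteq[0,2nN]^D$ be the Minkowski sum of the polytopes of reduced counts of the positive pairs. Aligning these pairs optimizes a linear function over $Q$ in $O(Nn^2)$ arithmetic operations. When the optimum is a vertex, this also gives its unique decomposition $X=\sum_ix_i$ into counts of alignments. With such an oracle, the ellipsoid method finds the affine hull of $Q$, finds a facet, and optimizes over a given face in $\log^{O(1)}(nN)$ calls [15, Chapter 6]. Repeating this gives one flag of $Q$.

We list all flags by gift wrapping. In a flag $F_0\subset F_1\subset\cdots$, each proper face $F_i$ can be replaced in exactly one way, and these replacements connect all flags. For $i=0$, the replacement is the other endpoint of $F_1$. For $i\ge1$, project $F_{i+1}$ along the affine hull of $F_{i-1}$. The image is a polygon in which $F_{i-1}$ becomes a vertex and $F_i$ becomes one of its two edges. The other edge has a rational slope of $O(\log(nN))$ bits, so binary search with the oracle finds it. By (4), a graph search lists all flags, and hence all vertices, in $(nN)^\beta\log^{O(1)}(nN)$ calls.

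For a vertex $X$, let $S^X_{\theta,i}$ be the score of the alignment of the positive pair $i$ with counts $x_i$. This is linear in $\theta$ and at most $S_\theta(A_i,B_i)$. For every $\theta$, some vertex gives equality for all positive pairs at once. The log-likelihood is therefore the maximum over vertices $X$ of

$$l_X(\alpha,\theta)=\sum_{i:\,y_i=1}(\alpha+S^X_{\theta,i})-\sum_{i=1}^N\ln\left(1+e^{\alpha+S_\theta(A_i,B_i)}\right).$$

Each $l_X$ is concave and $O(nN)$-Lipschitz. Aligning the dataset gives its value and a supergradient to any required precision. The ellipsoid method maximizes it within $\varepsilon$ in $\log^{O(1)}(nN\rho/\varepsilon)$ such evaluations, and we return the best solution over all $X$.

Similarly, the dataset is separable over $\Gamma$ if and only if, for some $X$, the system

$$\theta\in\Gamma,\qquad \alpha+S^X_{\theta,i}\ge1\ \ (y_i=1),\qquad \alpha+S_\theta(A_i,B_i)\le-1\ \ (y_i=0)$$

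is feasible. This is a linear program with coefficients of $O(\log n)$ bits, for which alignment provides a separation oracle. It is decided in $\log^{O(1)}n$ calls [15]. ◀

**Proof of Theorem 9(b).** Let $\theta^\circ$ have diagonal entries $4$, off-diagonal entries $2$, and $g_e=0$. In the affine case, let $g_o=1$. Let $\Omega$ consist of the schemes whose coordinates have relative error at most $10^{-3}$ with respect to $\theta^\circ$. Apply the reduction of part (a) with this $\Omega$ and $\kappa=1/6$.

Put $T=S_{\theta^\circ}(A^+,B)$ and $\nu=\min(|A^+|,|B|)$. We may assume that $\nu$ is large. We have $T\ge2\nu-1\ge\nu$ and $T=O(n)$. Every alignment of this pair has at most $\nu$ pairs and $2\nu+2$ gaps. Hence

$$|S_\theta(A^+,B)-T|\le0.008\,T\qquad\text{for }\theta\in\Omega.$$

The dataset consists of:

- $(A^+,B)$, positive, and $(A^-,B)$, negative;
- the pair of empty words, negative;
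- for one representative $(a,b)$ of each class, $(a^p,b^p)$ with $p=\lceil1.03T/M^\circ_{ab}\rceil$, positive, and $(a^{p'},b^{p'})$ with $p'=\lfloor0.97T/M^\circ_{ab}\rfloor$, negative;
- $((01)^j,(0011)^j)$ with $j=\lceil T/6.6\rceil$, positive.

There are at most $2d+2$ pairs, all of length $O(n)$. For every type of alignment and every $\theta\in\Theta$, the score of $(a^p,b^p)$ is $pM_{ab}$ if $M_{ab}\ge0$, and at most $0$ otherwise.

Suppose that the formula is satisfiable. Some $\theta\in\Omega$ ranks $A^+$ above $A^-$, and we can separate them by a threshold $c\in(0.99T,1.01T)$. This threshold also classifies the empty pair and the pairs of repeated letters correctly. In the last pair, match each $01$ to the middle of the corresponding $0011$. The score is at least $0.999\cdot8j-1.001(j+1)>1.05T$. Thus the dataset is separable.

Conversely, suppose that $\theta\in\Theta$ and $c$ separate the dataset. The empty pair gives $c\ge0$. The pairs of repeated letters then give $M_{ab}>0$ and $p'M_{ab}\le c<pM_{ab}$. In particular $c>0$, and we can rescale so that $c=T$. It follows that

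$$0.96\,M^\circ_{ab}\le M_{ab}\le1.04\,M^\circ_{ab}.$$

In an ungapped stretch of an alignment of the last pair, any four consecutive columns contain two matches and two mismatches. A stretch of $r$ columns therefore scores at most $1.04(3r+2)$. An alignment with $J$ interior gaps has at most $J+1$ stretches, with at most $2j$ columns in total. If $g_o+g_e\ge3$, its score is at most

$$1.04(6j+2J+2)-3J\le6.24j+2.08<T,$$

contradicting the positive label. Hence $g_o+g_e<3$.

We now have $|M_{ab}|+2g_e\le10.16$, and every diagonal entry exceeds every off-diagonal entry by at least $1.76$. Dividing by $10.16$ shows that $\theta\in\Theta_{1/6}$. Since $\theta$ ranks $A^+$ above $A^-$, the formula is satisfiable by (6). The running time analysis is the same as in part (a). ◀

**Proof of Theorem 10.** Take $K$ variables from Lemma 6. The parity of any subset $I$ of them has a formula $\varphi_I$ of depth $O(\log K)$ built from literals and binary AND and OR gates. This follows by applying $x\oplus y=(x\wedge\neg y)\vee(\neg x\wedge y)$ along a balanced tree and moving negations to the leaves. For empty $I$, use $x\wedge\neg x$. By duplicating subformulas, we can make all $\varphi_I$ complete binary trees of the same depth $h=O(\log K)$, with alternating levels of AND and OR.

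Replace each literal $\lambda$ by $F_\lambda$, each AND by a sum, and each OR by a maximum. By (3), the resulting expression equals $2^aG-\delta_{\varphi_I}$ on $\Theta_\kappa$. Here $a$ is the number of AND levels, and

$$\delta_{\varphi\wedge\psi}=\delta_\varphi+\delta_\psi,\qquad\delta_{\varphi\vee\psi}=\min(\delta_\varphi,\delta_\psi).$$

At $\theta_\xi$, the number $\delta_{\varphi_I}$ is zero if $\varphi_I$ is true under $\xi$, and positive otherwise.

Theorem 5 realizes these expressions with a common offset by pairs of length $R^{D+1}\log^{O(1)}R$. We can thus choose $R$ so that the lengths are at most $n$ and $2^K\ge n^\beta/\log^{O(1)}n$. With the intercept chosen as in the proof of Theorem 8, the scheme $\theta_\xi$ gives the pair indexed by $I$ the label $\bigoplus_{i\in I}\xi_i$. For uniformly random $I$, the corresponding $\pm1$-valued functions $\chi_\xi$ are orthonormal.

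The rest is the standard argument [8, 24]. Write a query as $\psi_0(I)+y\psi_1(I)$, where $y=\pm1$ and $|\psi_1|\le1$, and answer it by $\mathbb E\psi_0$. By Bessel's inequality, this answer violates the tolerance for at most $\tau^{-2}$ targets. Likewise, the classifier returned after these answers has accuracy at least $1/2+\tau$ for at most $\tau^{-2}$ targets.

Consider an oracle that gives this answer whenever it is valid. For each fixed choice of its random bits, a learner making $q$ queries succeeds on at most $(q+1)\tau^{-2}$ targets. Averaging over the random bits gives $(q+1)\tau^{-2}\ge\frac23\,2^K$. ◀
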